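\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\pf}{\noindent{\sc Proof.}\ }
\newcommand{\epf}{\hfill$\dashv$\medskip}
\newcommand{\K}{\mathbb{K}}

\begin{document}
\title{Frequency Reasoning with Fuzzy Formal Contexts: Polynomial Inequalities Are Decidable for Stars and Undecidable for Double Stars}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Frequency Reasoning with Fuzzy Formal Contexts}
\institute{}
\maketitle

\begin{abstract}
We study the \emph{frequencies} with which tree-shaped patterns occur in finite formal contexts, crisp or fuzzy, and ask when one can decide that a polynomial inequality between them holds in all contexts. We find the exact threshold in the diameter of the patterns. For \emph{stars} (diameter at most two) the problem is decidable: the frequencies of the stars with at most $D$ edges can always be reproduced by a weighted context with at most $6(D+1)$ objects and as many attributes. For \emph{double stars} (diameter at most three) it is $\Pi^0_1$-complete, even for a fixed finite set of patterns. Both results also hold for graphs. Thus the undecidability theorem of Hatami and Norine holds for polynomials in the moments of the joint degree distribution, and fails for the degree distribution. Finally, we consider a real-valued two-sorted modal logic whose \emph{necessity} and \emph{sufficiency} operators take averages. It is decidable up to modal depth two, whereas at depth three neither its necessity fragment nor its sufficiency fragment is recursively axiomatizable.
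\end{abstract}

\section{Introduction}
In formal concept analysis (FCA), a dataset is a \emph{formal context} $(G,M,I)$, where the relation $I$ records which objects in $G$ have which attributes in $M$~\cite{FCA}. In a \emph{fuzzy} context, $I$ takes values in $[0,1]$~\cite{Bel}. The basic operators on a context are modal in nature~\cite{DG}, and Howlader and Liau have developed two-sorted modal logics for them, first for crisp contexts~\cite{HL1} and then for fuzzy ones~\cite{HL2}. In the latter logic, a modality bounds the infimum of certain degrees along a row or a column.

Knowledge discovered from data more often concerns averages than infima. Accordingly, \cite{HL2} ends by proposing probabilistic reasoning based on how frequently objects and attributes are connected. If infima are replaced by averages, nested modalities compute the frequencies of tree-shaped patterns. This is akin to the known link between trees and two-variable counting logic~\cite{Dv}. The first question for such reasoning is therefore whether the general laws that these frequencies obey can be recognized, or at least axiomatized.

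In graph theory, frequencies are called homomorphism densities. Hatami and Norine~\cite{HN} proved that the validity of polynomial inequalities between them is undecidable, and Blekherman, Raymond and Wei~\cite{BRW} extended this to real edge weights. Both reductions obtain integers from patterns with cycles. For unnormalized counts, undecidability goes back to~\cite{IR}, and it has recently been proved for the comparison of two conjunctive queries~\cite{Bag1,Bag2}. On the positive side, the relation between the density of edges and that of one star is well understood~\cite{AK,KRRS,RW}.

In this paper, we locate the boundary between the two behaviors. \emph{The validity of polynomial inequalities between frequencies of trees of diameter at most $k$ is decidable if and only if $k\leq 2$.} This holds for contexts and for graphs. Trees of diameter at most two see only the row sums and column sums of a table. Trees of diameter three see, in addition, only how the row sum and the column sum of a random cross are jointly distributed.

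The difficulty in the negative half is that such patterns can restrict which degrees are adjacent, but cannot directly say that a vertex has a neighbor of a prescribed degree. So it is not evident how to make any process run for unboundedly many steps. We do this with the trivial fact that two sets of sizes $x$ and $y$ are joined by at most $xy$ edges. It makes a path with geometrically shrinking classes cheaper to continue than to stop. The use of Hilbert's tenth problem with a small negative term follows~\cite{HN}, and forcing a structure by sums of squares is standard in the theory of graph limits~\cite{LS2}. The positive half uses first and second variations, as is done in~\cite{KRRS} for a single star.

The paper proceeds as follows. Section~\ref{sec2} collects background material. Section~\ref{sec3} defines frequencies and states the main theorem. Sections~\ref{sec4} and~\ref{sec5} treat stars and double stars. Section~\ref{sec6} applies the results to modal logic, and Section~\ref{sec7} lists some open questions. The two longer proofs are in the appendices.

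\section{Preliminaries}\label{sec2}
\subsection{Fuzzy formal contexts}
A fuzzy formal context is a triple $(G,M,I)$ with $I:G\times M\to[0,1]$. Throughout, $G$ and $M$ are finite and nonempty. For $B\subseteq M$ with characteristic function $\chi_B$, the necessity and sufficiency operators of~\cite{HL2} are
\begin{equation}\label{poss}
B^\Box(g)=\inf_{m}\,(I(g,m)\Rightarrow\chi_B(m)),\qquad
B^-(g)=\inf_{m}\,(\chi_B(m)\Rightarrow I(g,m)).
\end{equation}
We put $a\Rightarrow b:=1-a+ab$. This agrees with the {\L}ukasiewicz residuum used in~\cite{HL2} whenever one argument is $0$ or $1$, as it is in~(\ref{poss}).

\begin{example}\label{ex1}
Let $G$ be the customers of a shop and $M$ its products, and let $I(g,m)$ be the probability that $g$ buys $m$. Then $B^-(g)$ is determined by the product in $B$ that $g$ is least likely to buy. It does not tell us what share of $B$ the customer is expected to buy.
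\end{example}

\subsection{Three classical results}
We use the following facts.
\begin{itemize}
\item (Tarski~\cite{Tar}.) The first-order theory of the ordered field of reals is decidable, and its definable sets are the semialgebraic sets.
\item (Carath\'eodory.) A convex combination of vectors in $\mathbb R^k$ is a convex combination of at most $k+1$ of them.
\item (Davis, Putnam, Robinson, Matiyasevich~\cite{Mat}.) For some fixed $r$, the set of $Q\in\mathbb Z[x_1,\ldots,x_r]$ that have a zero in $\mathbb Z^r$ is $\Sigma^0_1$-complete.
\end{itemize}

\section{Weighted Contexts and Frequencies of Patterns}\label{sec3}
\begin{definition}{\rm
A \emph{weighted context} $\K=(G,M,I,w)$ is a fuzzy context with a probability distribution $w$ on each of $G$ and $M$. Zero weights are allowed. The \emph{degrees} are $d(g)=\sum_m w(m)I(g,m)$ and $d(m)=\sum_g w(g)I(g,m)$.

A \emph{table} is a weighted context with crisp $I$ and uniform weights. A \emph{weighted graph} $(V,I,w)$ is a weighted context in which $G=M=V$, the two distributions coincide, and $I$ is symmetric. Simple graphs carry uniform weights.}
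\end{definition}

\begin{definition}{\rm
A \emph{pattern} is a finite tree $T$ whose vertices are divided into object vertices and attribute vertices, with every edge joining the two sorts. Its \emph{frequency} in $\K$ is
\[t(T,\K)=\sum_f\ \prod_{v\in T}w(f(v))\prod_{(u,v)}I(f(u),f(v)),\]
where $f$ ranges over the sort-preserving maps from $T$ to $\K$, and $(u,v)$ over the edges of $T$ with $u$ an object vertex.}
\end{definition}

A tree with at least one edge has diameter at most three exactly when it is a \emph{double star}, that is, an edge with $k\geq0$ leaves attached at one end and $l\geq0$ at the other. Its frequency is
\[t_{kl}=\sum_{g,m}w(g)w(m)I(g,m)\,d(g)^k d(m)^l.\]
The \emph{stars} are the double stars with $k=0$ or $l=0$. Their frequencies are the moments $t_{k0}=\sum_g w(g)d(g)^{k+1}$ and $t_{0l}=\sum_m w(m)d(m)^{l+1}$.

\begin{example}
In Example~\ref{ex1}, with uniform weights, $d(g)$ is the activity of a customer and $d(m)$ is the popularity of a product. The law $t_{10}-t_{00}^2\geq0$ holds in every shop. The inequality $t_{00}t_{11}-t_{10}t_{01}\geq0$ says that activity and popularity are not negatively correlated over purchases. It holds in some shops and fails in others.
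\end{example}

An \emph{inequality} is an expression $\Phi\geq0$, where $\Phi$ is a polynomial with rational coefficients in finitely many frequencies. It is \emph{valid for contexts} if it holds in all weighted contexts, and \emph{valid for graphs} if it holds in all weighted graphs. The following standard fact~\cite{LS1} shows that weights and fuzziness do not affect validity.

\begin{proposition}\label{sample}{\rm
An inequality is valid for contexts iff it holds in all tables. It is valid for graphs iff it holds in all simple graphs. In particular, both validity problems are in $\Pi^0_1$.}
\end{proposition}
\pf Given $\K$, draw $n$ objects and $n$ attributes independently according to $w$, and put a cross in each cell independently with the probability given by $I$. The frequency of $T$ in this table has mean $t(T,\K)+O(1/n)$ and variance $O(1/n)$. So finitely many frequencies can be approximated simultaneously by tables. For graphs, draw $n$ vertices and decide each unordered pair once. \epf

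We can now state the main result.

\begin{theorem}\label{main}{\rm
Both for contexts and for graphs, the validity of polynomial inequalities between frequencies of trees of diameter at most $k$ is decidable if $k\leq2$, and $\Pi^0_1$-complete if $k\geq3$.}
\end{theorem}
Its two halves are Corollary~\ref{stardec} and Theorem~\ref{undec}.

\section{Stars: The Decidable Case}\label{sec4}
Carath\'eodory's theorem reduces a single distribution to a few atoms without changing its first moments. It does not apply directly to a context, because reweighting the objects changes the degrees of the attributes. Nevertheless, the conclusion survives.

\begin{theorem}\label{small}{\rm
Let $D\geq1$. For every weighted context there is one with at most $6(D+1)$ objects and at most $6(D+1)$ attributes in which every star with at most $D$ edges has the same frequency. Likewise, for every weighted graph there is such a weighted graph with at most $6(D+1)$ vertices.}
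\end{theorem}
\pf See Appendix~A. \epf

The \emph{profile} of a finite list of patterns is the closure of the set of their frequency vectors.

\begin{corollary}\label{stardec}{\rm
Both for contexts and for graphs, the profile of any finite list of stars is semialgebraic, and the validity of inequalities between frequencies of stars is decidable.}
\end{corollary}
\pf By Theorem~\ref{small}, the set of frequency vectors is the image of an explicit polytope under an explicit polynomial map. It is therefore compact, and Tarski's theorem applies. \epf

\section{Double Stars: The Undecidable Case}\label{sec5}
\begin{theorem}\label{undec}{\rm
There is a fixed finite list of double stars such that the validity of polynomial inequalities between their frequencies is $\Pi^0_1$-complete, both for contexts and for graphs.}
\end{theorem}

We work with weighted graphs and return to contexts at the end. For a polynomial $h(a,b)$, put
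\[\pi(h)=\sum_{x,y\in V}w(x)w(y)I(x,y)\,h(d(x),d(y)),\qquad \bar h(a,b)=h(a,b)+h(b,a).\]
Since $\pi(a^kb^l)=t_{kl}$, each $\pi(h)$ is a linear combination of frequencies of double stars.

\subsection{Geometric paths}
Given $s>0$ and $0<\theta\leq1/4$, define
\[
\begin{array}{lll}
\mu_{-2}=2s,\quad&\mu_j=s\theta^{j+1}\ \ (j\geq-1),\quad& e_j=\mu_j\mu_{j+1}\ \ (j\geq-2),\\[2pt]
a_{-2}=s,& a_{-1}=(2+\theta)s,& a_j=(1+\theta^2)s\theta^j\ \ (j\geq0).
\end{array}
\]
For $j\geq-1$ we have $a_j=\mu_{j-1}+\mu_{j+1}$, and hence
\begin{equation}\label{balance}
a_j\mu_j=e_{j-1}+e_j.
\end{equation}
The \emph{geometric path of order} $n\geq0$ has vertices $-2,-1,\ldots,n+1$ with weights $\mu_j$, and $I=1$ on consecutive vertices and $0$ elsewhere. If it is a component of a weighted graph, then vertex $j$ has degree $a_j$ for $j\leq n$, and vertex $n+1$ has degree $\mu_n$.

For a real number $\varepsilon$, put $F_h(z)=\sum_{j\geq0}z^2e_j\,\bar h(za_j,za_{j+1})$ and
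\begin{align*}
\Lambda_{s,\theta,\varepsilon}(h)={}&e_{-2}\bar h(a_{-2},a_{-1})+e_{-1}\bar h(a_{-1},a_0)\\
&+F_h(1)-F_h(\varepsilon)+\varepsilon^2e_0\,\bar h(\varepsilon a_0,\varepsilon\mu_0).
\end{align*}
When $\varepsilon=\theta^n$, this is exactly the contribution of the path of order $n$ to $\pi(h)$. On the other hand, for $h=a^kb^l$ we have
\begin{equation}\label{closed}
F_h(z)=\frac{e_0\,\bar h(a_0,a_1)}{1-\theta^{k+l+2}}\,z^{k+l+2}.
\end{equation}
So $\Lambda_{s,\theta,\varepsilon}(h)$ is a rational function of $s,\theta,\varepsilon$, in which $n$ does not appear.

We need several paths at once. Fix $r\geq1$ and let $q=2r$. For $0\leq\delta\leq1/100$, $1\leq i\leq r$ and $1\leq c\leq q$, put
\[\theta_{2i-1}=\frac1{i+4},\qquad\theta_{2i}=\frac{1+\delta}{i+4},\qquad s_c=\delta^{3c},\qquad
\Lambda=\sum_{c=1}^q\Lambda_{s_c,\theta_c,\varepsilon_c}.\]
We also reserve the degrees $\gamma_c=c/(8q^2)$ for auxiliary vertices. Their edges are hidden by the factor $R(a)=\prod_{c=1}^q(1-a/\gamma_c)^2$.

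\begin{lemma}\label{power}{\rm [Power Lemma]
There are positive integers $D,N$ and a rational $\delta_0\in(0,1/100]$, depending only on $r$, with the following property. Let $0<\delta\leq\delta_0$ and $\varepsilon_1,\ldots,\varepsilon_q\in[\delta,1]$. Suppose that some weighted graph satisfies
\[|\pi(R(a)a^kb^l)-\Lambda(R(a)a^kb^l)|\leq\delta^N\quad\mbox{whenever }k+l\leq D.\]
Then for each $c$ there is an integer $n_c\geq0$ with $|\varepsilon_c-\theta_c^{n_c}|\leq\delta^3$.}
\end{lemma}
\pf See Appendix~B. \epf

The point is that $D$ is fixed, while the exponents $n_c$ are unbounded. We recover an exponent $n$ by comparing $\theta^n$ with $\theta^n(1+\delta)^n$, which is close to $\theta^n(1+n\delta)$.

\subsection{Proof of Theorem~\ref{undec}}
The upper bound is Proposition~\ref{sample}. For the lower bound, take an instance of Hilbert's tenth problem in a fixed number of variables, and subtract one new variable from all the others. We obtain $Q\in\mathbb Z[x_1,\ldots,x_r]$, with $r$ fixed, such that if $Q$ has an integer zero, then it has zeros all of whose coordinates are arbitrarily large. Let the integers $A,C\geq1$ bound the degree of $Q$ and the sum of the absolute values of its coefficients, respectively.

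\paragraph{The inequality.}
Let $\ell_c$ be the polynomial of degree $q$ that is $1$ at $\gamma_c$ and vanishes at $0$ and at the other $\gamma_{c'}$. Fix an integer $B\geq2+2\max_c\max_{[0,1]}|\ell_c|$, and put
\[y_c=\frac1{B^2}\Big(\sum_x w(x)\ell_c(d(x))-\frac1{2q}\Big)^2.\]
Each $y_c$ is a polynomial in frequencies of stars, and lies in $[0,1/4]$ in every weighted graph. Define
\[u_i=y_i,\qquad v_i=y_{r+i},\qquad u=u_1\cdots u_r,\qquad \kappa=\min\Big(\delta_0,\frac1{100AC}\Big),\]
\[\delta=\kappa u^{A+2},\qquad \varepsilon_{2i-1}=u_i,\qquad\varepsilon_{2i}=u_i+\delta v_i,\qquad
\nu=\Big(\frac{v_1}{u_1},\ldots,\frac{v_r}{u_r}\Big).\]
Let $\Delta=\prod_{c=1}^q\prod_{k=2}^{D+2q+2}2(1-\theta_c^k)$. Then $\Delta\geq1$, and $\Delta$ clears the denominators coming from~(\ref{closed}). Hence
\[\Psi=\Delta^2\sum_{k+l\leq D}\big(\pi(Ra^kb^l)-\Lambda(Ra^kb^l)\big)^2
\quad\mbox{and}\quad
\Phi=\Psi-\delta^{2N}u^{2A}\big(1-4Q(\nu)^2\big)\]
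are polynomials in the $t_{kl}$ with $k+l\leq D+2q$. Since $D,N,\delta_0$ are fixed, $\Phi$ is computable from $Q$. We show that $\Phi\geq0$ is valid for graphs iff $Q$ has no integer zero.

\paragraph{An estimate.}
Suppose that $u>0$ and that each $\varepsilon_c$ is within $\delta^3$ of a power of $\theta_c$. Fix $i$, let $\theta=1/(i+4)$, and choose $n,n'\geq0$ with
\[|u_i-\theta^n|\leq\delta^3,\qquad|u_i+\delta v_i-\theta^{n'}(1+\delta)^{n'}|\leq\delta^3.\]
We have $\delta\leq u^3/100$. Both powers are at least $u/2$ and have base at most $1/4$, so $n,n'\leq1/u$. Therefore
\[1+n'\delta\leq(1+\delta)^{n'}\leq1+n'\delta+(n'\delta)^2\leq1.02.\]
Thus $\theta^n$ and $\theta^{n'}$ both lie in $[0.9u_i,1.1u_i]$, and so $n=n'$. Subtracting the two approximations and dividing by $\delta$ gives
\[|v_i-nu_i|\leq n^2\delta+2\delta^2+n\delta^3\leq4\delta/u^2.\]
Let $\mathbf n$ be the vector of these exponents for $i=1,\ldots,r$. Then $\nu$ and $\mathbf n$ lie in $[0,1/u]^r$ and differ by at most $4\delta/u^3$ in each coordinate. Consequently,
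\begin{equation}\label{round}
|Q(\nu)-Q(\mathbf n)|\leq ACu^{1-A}\cdot4\delta/u^3\leq1/25.
\end{equation}

\paragraph{From a counterexample to a zero.}
Suppose that $\Phi<0$ in some weighted graph. Then $u>0$, $|Q(\nu)|<1/2$ and $\Psi<\delta^{2N}$. Also $\delta\leq u\leq\varepsilon_c\leq1$. So the Power Lemma applies, and (\ref{round}) gives $|Q(\mathbf n)|<1$. Hence $Q(\mathbf n)=0$.

\paragraph{From a zero to a counterexample.}
Let $\mathbf n=(n_1,\ldots,n_r)$ have large integer coordinates. We construct a weighted graph in which
\[u_i=(i+4)^{-n_i},\qquad v_i=u_i\big((1+\delta)^{n_i}-1\big)/\delta,\qquad\mbox{where }\delta=\kappa u^{A+2}.\]
These target values of the $y_c$ tend to $0$ as $\min_i n_i\to\infty$, since $v_i\leq2n_iu_i$.

For $c\in\{2i-1,2i\}$, take the geometric path of order $n_i$ with parameters $s_c,\theta_c$. Let $\beta_c$ be the total contribution of all $q$ paths to $\sum_x w(x)\ell_c(d(x))$. It tends to $0$. For each $c$, add two vertices of weight
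\[\omega_c=\tfrac12\Big(\frac1{2q}+B\sqrt{y_c}-\beta_c\Big),\]
where $y_c$ is the target value, and join them by an edge of value $\gamma_c/\omega_c$. As $\omega_c\to1/(4q)$, this value is eventually in $[0,1]$. Both new vertices have degree $\gamma_c$. The graph so far is bipartite, and the weight of each side tends to $1/4$. Add two isolated vertices so that each side has weight exactly $1/2$.

In the resulting weighted graph, each $y_c$ has its target value. Moreover $\varepsilon_c=\theta_c^{n_i}$ for $c\in\{2i-1,2i\}$, and $R(\gamma_c)=0$ for all $c$. Hence $\Psi=0$. If $Q(\mathbf n)=0$, then (\ref{round}) gives $|Q(\nu)|\leq1/25$, and so $\Phi<0$.

\paragraph{Contexts.}
For a weighted context $\K$, let $\Gamma(\K)$ be the bipartite weighted graph on the disjoint union of $G$ and $M$, with all weights halved. Then
\begin{equation}\label{bip}
t_{kl}(\Gamma(\K))=2^{-k-l-2}\big(t_{kl}(\K)+t_{lk}(\K)\big).
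\end{equation}
Substitute these expressions in $\Phi$. If $Q$ has no integer zero, the resulting inequality is valid for contexts. If $Q$ has one, it is not, because the counterexample above has the form $\Gamma(\K)$. \epf

\begin{corollary}{\rm
Both for contexts and for graphs, the profile of the list in Theorem~\ref{undec} is not semialgebraic. Moreover, no computable function of an invalid inequality in these frequencies bounds the size of the smallest table, or simple graph, that refutes it.}
\end{corollary}
\pf Fix any $Q$, and consider the values of $u_1$ at the points of the profile where $u>0$ and $\Psi=0$, using (\ref{bip}) for contexts. By the construction above, they include $5^{-n}$ for all large $n$. By the Power Lemma and continuity, each lies within $2\%$ of a power of $1/5$. This set has infinitely many connected components, so it is not semialgebraic. Finally, a computable bound would make validity decidable. \epf

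\section{Two-sorted Frequency Modal Logic}\label{sec6}
We now replace the infima in~(\ref{poss}) by averages. The resulting logic is called {\bf 2FML}. Its object formulas $\varphi$ and property formulas $\psi$ are given by
\[\varphi::=p\mid c\mid\varphi+\varphi\mid\varphi\cdot\varphi\mid\Box\psi\mid\boxminus\psi,\qquad
\psi::=p'\mid c\mid\psi+\psi\mid\psi\cdot\psi\mid\Box\varphi\mid\boxminus\varphi,\]
where $c\in\mathbb Q$, and $p,p'$ are propositional symbols of the two sorts. A model is a weighted context together with a $[0,1]$-valued function on the appropriate domain for each symbol. Formulas take real values. The arithmetic operations act pointwise, and
\begin{align*}
\Box\psi(g)&=\textstyle\sum_m w(m)\,(I(g,m)\Rightarrow\psi(m)),\\
\boxminus\psi(g)&=\textstyle\sum_m w(m)\,(\psi(m)\Rightarrow I(g,m)),
\end{align*}
with symmetric clauses for the other sort. We write $\Diamond\psi$ for $1-\Box(1-\psi)$, so that $\Diamond\psi(g)=\sum_m w(m)I(g,m)\psi(m)$ and $\Diamond1$ is the degree. A formula is \emph{valid} if its value is nonnegative at every point of its sort in every model. The \emph{necessity fragment} omits $\boxminus$, and the \emph{sufficiency fragment} omits $\Box$.

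\begin{theorem}{\rm
\begin{enumerate}
\item Validity in {\bf 2FML} is decidable for formulas of modal depth at most two.
\item In each of the two fragments, validity is $\Pi^0_1$-complete, already for formulas of modal depth at most three without propositional symbols. Hence neither fragment is recursively axiomatizable.
\end{enumerate}}
\end{theorem}
\pf 1. By symmetry, consider an object formula $\varphi$ of depth at most two, with $k$ occurrences of modalities, at an object $g_0$. Its value is determined by the symbols at $g_0$ and by at most $k$ averages over $M$. The averaged quantities do not depend on the weights on $M$. By Carath\'eodory's theorem, we can keep these averages while retaining at most $k+1$ attributes. At the retained attributes, the relevant values are determined by the symbols, the row of $g_0$, and at most $k(k+1)$ averages over $G$ of quantities that depend on no weights. So we need retain only $g_0$ and $k(k+1)+1$ further objects. Now apply Tarski's theorem.

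2. By continuity, an invalid formula has a countermodel with rational data, which gives the upper bound. For the lower bound, let $\psi_{kl}$ be the property formula $(\Diamond1)^l\cdot\Diamond((\Diamond1)^k)$. Its values lie in $[0,1]$ and have average $t_{kl}$. Hence, for every object $g$,
\[0\leq t_{kl}-\Diamond\psi_{kl}(g)\leq1-d(g).\]
Given a polynomial $\Phi$ in the $t_{kl}$, compute an integer Lipschitz constant $L$ for $\Phi$ on the unit cube with the maximum norm, and put
\[\varphi=\Phi\big((\Diamond\psi_{kl})_{k,l}\big)+L\cdot(1-\Diamond1).\]
If $\Phi\geq0$ is valid for contexts, then $\varphi$ is valid. If $\K$ refutes $\Phi\geq0$, add an object of weight zero that has every attribute to degree one. There $\varphi$ is negative. So Theorem~\ref{undec} settles the necessity fragment. Finally, $1-\boxminus\psi$ is the operator $\Diamond$ of the complemented relation $1-I$, which transfers the result to the sufficiency fragment. \epf

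\section{Concluding Remarks}\label{sec7}
We have shown that the polynomial laws of frequency reasoning are decidable as long as they concern only the margins of a context, and cannot even be enumerated once they may correlate the two margins along the incidence relation. Several questions remain. First, our reduction multiplies frequencies. Equivalently, it produces linear inequalities between forests of double stars. We do not know whether linear inequalities between connected double stars are decidable. Second, our fixed list of double stars is long, and it would be interesting to find the shortest one. Last, the lower bound for {\bf 2FML} uses arithmetic on the values of formulas. It makes no claim about the two-valued logic of~\cite{HL2}, or about a variant of it that only compares averages with constants.

\appendix
\section{Proof of Theorem~\ref{small}}
Put $E=D+1$. For a weighted context $\K$, let $\mathbf t(\K)\in\mathbb R^{2E-1}$ list $t_{00}$ and the $t_{k0},t_{0k}$ with $1\leq k<E$. Let $\mathcal P_n$ be the set of these vectors over the weighted contexts with at most $n$ objects and at most $n$ attributes. For graphs, $\mathbf t\in\mathbb R^E$ lists the $t_{k0}$ with $0\leq k<E$, and $n$ bounds the number of vertices. In both cases $\mathcal P_n$ is compact.

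\begin{lemma}\label{nearest}{\rm
If $p\notin\mathcal P_n$ and $z$ is a point of $\mathcal P_n$ nearest to $p$ in the Euclidean norm, then $z\in\mathcal P_{6E}$.}
\end{lemma}
\pf We treat contexts first. Among those with at most $n$ objects and $n$ attributes and with $\mathbf t(\K)=z$, choose one with $|G|+|M|$ least. All its weights are positive. Within each sort the degrees are distinct, because two rows, or two columns, of equal degree could be merged into their weighted average without changing any degree.

Let $\lambda=p-z\neq0$. Every $z'\in\mathcal P_n$ satisfies $|z'-p|\geq|z-p|$, that is,
\begin{equation}\label{prox}
2\lambda\cdot(z'-z)\leq|z'-z|^2.
\end{equation}
There are polynomials $P_G,P_M$ of degree at most $E$ such that, for all contexts,
\[\lambda\cdot\mathbf t=\sum_g w(g)P_G(d(g))+\sum_m w(m)P_M(d(m)).\]
The derivative of this sum in $I(g,m)$ is $w(g)w(m)\big(P_G'(d(g))+P_M'(d(m))\big)$. The right side of~(\ref{prox}) is of second order, so
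\begin{equation}\label{bang}
I(g,m)=\begin{cases}1&\mbox{if }P_G'(d(g))+P_M'(d(m))>0,\\0&\mbox{if }P_G'(d(g))+P_M'(d(m))<0.\end{cases}
\end{equation}
If $P_G''$ and $P_M''$ both vanish identically, then $P_G'+P_M'$ is a nonzero constant. In that case $I$ is constant and $|G|=|M|=1$. So, exchanging the sorts if necessary, assume that $P_M''$ is not the zero polynomial.

Call $m$ \emph{exceptional} if $P_M''(d(m))\leq0$. By~(\ref{bang}), $P_M'(d(m))<P_M'(d(m'))$ implies $I(g,m)\leq I(g,m')$ for all $g$, and hence $d(m)\leq d(m')$. Therefore an interval on which $P_M'$ strictly decreases contains the degree of at most one attribute. The polynomial $P_M''$ has at most $E-2$ real roots, and their complement consists of at most $E-1$ intervals. So there are at most $2E-3$ exceptional attributes.

For $x\in\mathbb R^G$, write $xI(m)=\sum_g x(g)I(g,m)$, and let $z(\tau)$ be the value of $\mathbf t$ when the weights on $G$ are changed to $w+\tau x$. Consider the linear conditions
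\begin{equation}\label{lin}
\sum_g x(g)=0,\qquad \dot z(0)=0,\qquad xI(m)=0\ \mbox{ for all exceptional }m.
\end{equation}
There are fewer than $4E$ of them. Suppose that $|G|\geq4E$, and take a solution $x\neq0$. For small $|\tau|$ we have $z(\tau)\in\mathcal P_n$, $|z(\tau)-z|^2=O(\tau^4)$, and
\begin{equation}\label{second}
\lambda\cdot(z(\tau)-z)=\frac{\tau^2}2\sum_m w(m)P_M''(d(m))\,xI(m)^2+O(\tau^3).
\end{equation}
By (\ref{prox}) and~(\ref{lin}), it follows that $xI(m)=0$ for all $m$. Then no degree depends on $\tau$. So $z(\tau)$ is affine in $\tau$, and hence constant. Increasing $\tau$ until a weight vanishes contradicts minimality. Thus $|G|<4E$.

Next, vary the weights on $M$ instead. Require that their sum and the degrees of all objects stay fixed, and that $\dot z(0)=0$. These are fewer than $6E$ linear conditions, and again they make $z(\tau)$ constant. By minimality, $|M|<6E$.

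For graphs, choose a representative with the fewest vertices. As before, its weights are positive and its degrees are distinct. Now $\lambda\cdot\mathbf t=\sum_v w(v)P(d(v))$ for a single polynomial $P$, and (\ref{bang}) holds with $P_G=P_M=P$. If $P''$ vanishes identically, there is only one vertex. Otherwise at most $2E-3$ vertices are exceptional. Split $V$ into $V_+=\{v\mid P'(d(v))>0\}$ and its complement $V_-$.

Suppose that one part has at least $3E$ vertices. Conditions~(\ref{lin}) now number fewer than $3E$, so they have a solution $x\neq0$ supported in that part. Since the same vertices now change both weight and degree, (\ref{second}) acquires the additional term
\[\tau^2\sum_{v,v'}x(v)x(v')P'(d(v))I(v,v').\]
This term is zero. Indeed, on $V_+\times V_+$ we have $I=1$, and $\sum_{v'}x(v')=0$. On $V_-\times V_-$, (\ref{bang}) shows that $I(v,v')\neq0$ implies $P'(d(v))=0$. So we reach the same contradiction, and $|V|<6E$. \epf

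Every boundary point of $\mathcal P_n$ is a limit of points outside $\mathcal P_n$, and hence of their nearest points in $\mathcal P_n$. Since $\mathcal P_{6E}$ is closed, it contains the boundary of $\mathcal P_n$ by Lemma~\ref{nearest}. Given a weighted context or graph, choose $n$ such that its vector $\mathbf t$ lies in $\mathcal P_n$. Among the points of $\mathcal P_n$ that agree with it on the stars with at most $D$ edges, take one that maximizes $t_{D0}$, the frequency of a star with $D+1$ edges. It is a boundary point, so it belongs to $\mathcal P_{6E}$. This proves Theorem~\ref{small}. \epf

\section{Proof of the Power Lemma}
Put $L=3(1+(r+4)^2)$, choose an integer $K$ with $2^K\geq16L$, and let $D=17q+K$. Suppose that no $N$ and $\delta_0$ work with this $D$. Then for each $N\geq100$ there is a counterexample with $\delta\leq1/N$. We argue along this sequence, and all assertions are meant for sufficiently large $N$.

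A quantity is \emph{negligible} if, for every fixed $k$, its absolute value is eventually at most $\delta^k$, uniformly in any indices involved. We write $x\lesssim y$ if $x\leq y$ up to a negligible error, and $x\approx y$ if $x-y$ is negligible. Negligibility is preserved by fixed positive powers, by multiplication with $\delta^{-O(1)}$, and by sums of $O(\log(1/\delta))$ terms. The hypothesis of the lemma gives
\begin{equation}\label{test}
\pi(Rh)\approx\Lambda(Rh)\quad\mbox{if $\deg h\leq D$ and $h$ has coefficients of size }\delta^{-O(1)}.
\end{equation}
We find integers $n_c\geq0$ with $\varepsilon_c\approx\theta_c^{n_c}$ for all $c$, which is a contradiction.

An ordered pair of vertices $(x,y)$ has \emph{mass} $w(x)w(y)I(x,y)$ and \emph{position} $(d(x),d(y))$. Note that $R\geq0$ everywhere and $1/2\leq R\leq1$ on $[0,\delta]$. When one path $c$ is under discussion, we drop the index $c$ from its parameters.

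\subsection{Locating the edges}
The \emph{lines} are the $2q$ lines $b=\theta_ca$ and $a=\theta_cb$. The \emph{special points} of path $c$ are
\[(a_{-2},a_{-1}),\qquad(a_{-1},a_0),\qquad(\varepsilon a_0,\varepsilon\mu_0)\]
and their mirror images. The functional $\Lambda$ is a combination of evaluations on the lines and at the special points. Let $e_P$ be the coefficient of a special point $P$.

The coordinates of the special points of path $c$ lie in
\[J_c=[\theta_c\delta^{3c+1},\,3\delta^{3c}],\]
and different intervals $J_c$ are separated by a factor of order at least $\delta^{-2}$. At the three points displayed above, the ratios of the smaller coordinate to the larger are
\[\frac1{2+\theta},\qquad\frac{1+\theta^2}{2+\theta},\qquad\frac1{\theta+1/\theta}.\]
As $\delta\to0$, they tend to three distinct numbers, none of which is the reciprocal of an integer. So each special point has distance at least $\delta^{O(1)}$ from all lines and all other special points.

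Define
\[Z(a,b)=\prod_c(b-\theta_ca)^2(a-\theta_cb)^2\prod_P|(a,b)-P|^2.\]
This polynomial has degree $16q$, and $\Lambda(RZ)=0$. Hence $\pi(RZ)$ is negligible. So are
\[\eta=\pi(RZ)^{1/(32q)}+e^{-1/\delta}\qquad\mbox{and}\qquad\eta^{-16q}\pi(RZ).\]
Say that a pair is \emph{near} a line or a point if its position is within distance $\eta$ of it. If a pair is near no line and no special point, then $Z\geq\eta^{16q}$ at its position. This proves the first of the following two facts.
\begin{enumerate}
\item[(a)] The pairs $(x,y)$ with $d(x)\leq\delta$ that are near no line and no special point have negligible total mass.
\item[(b)] The pairs near a special point $P$ have total mass $\approx e_P$.
\end{enumerate}
For (b), let $Z_P=Z/|(a,b)-P|^2$. By~(\ref{test}), $\pi(RZ_P)\approx e_P\cdot(RZ_P)(P)$. The pairs not near $P$ contribute at most $\eta^{-2}\pi(RZ)$ to the left side, which is negligible. Near $P$ we have $RZ_P\approx(RZ_P)(P)$. Dividing by $(RZ_P)(P)\geq\delta^{O(1)}$ gives~(b).

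\subsection{The classes of a path}
Fix $c$, and let $n=n_c$ be the least integer $n\geq0$ with
\begin{equation}\label{defn}
\theta^n\leq\varepsilon+\eta^{1/4}.
\end{equation}
Then $\theta^n\geq\theta\delta$. So $n=O(\log(1/\delta))$ and $a_{-1},\ldots,a_n\in J_c$. Also $a_j\geq2a_{j+1}$ for $j\geq-1$.

For $\tau\in[\eta^{1/2},2\eta^{1/2}]$ and $-1\leq j\leq n$, put
\[V_j=\{x\in V\mid|d(x)/a_j-1|\leq\tau\}.\]
These sets are pairwise disjoint, also across different paths. Let $Y$ be the set of $x$ such that $\tau<|d(x)/a_j-1|\leq\tau+\eta^{3/4}$ for some path and some such $j$. There are $\lfloor\eta^{-1/4}\rfloor$ values of $\tau$ that give pairwise disjoint sets $Y$. We fix one for which $w(Y)$ is negligible.

Let $-1\leq j<n$, let $x\in V_j$, and suppose that $(x,y)$ is near a line.
\begin{itemize}
\item If the line is $b=\theta_ca$ and $j\geq0$, then $|d(y)/a_{j+1}-d(x)/a_j|\leq2\eta/a_{j+1}\leq\eta^{3/4}$. So $y\in V_{j+1}\cup Y$.
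\item If the line is $a=\theta_cb$ and $j\geq1$, then likewise $y\in V_{j-1}\cup Y$.
\item In all other cases we call the pair \emph{stray}.
\end{itemize}
Let $X_j$ be the mass of the stray pairs with first vertex in $V_j$. For $0\leq j<n$, let $E_j$ be the mass of $V_j\times V_{j+1}$. Put $E_{-2}=e_{-2}$ and $E_{-1}=e_{-1}$.

Now suppose instead that $(x,y)$, with $x\in V_j$ and $j<n$, is near a special point. That point belongs to path $c$, because the intervals $J_c$ are separated. Its first coordinate is not $a_{-2}$, whose ratio to $a_j$ is bounded away from $1$. Nor is it $\varepsilon a_0$ or the smaller $\varepsilon\mu_0$, since $a_j>\varepsilon a_0+\eta^{1/4}a_0$ by the choice of $n$. The only possibilities are $(a_{-1},a_{-2})$ and $(a_{-1},a_0)$ for $j=-1$, and $(a_0,a_{-1})$ for $j=0$.

The mass of $V_j\times V$ is $\sum_{x\in V_j}w(x)d(x)\approx a_jw(V_j)$. By (a), (b) and the symmetry of $I$, we conclude that
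\begin{equation}\label{deg}
a_jw(V_j)\lesssim E_{j-1}+E_j+X_j\qquad(-1\leq j<n).
\end{equation}

\subsection{Propagation along a path}
For $0\leq j<n$, the bound $I\leq1$ gives $E_{j-1}\lesssim w(V_{j-1})w(V_j)$. For $j=0$ this uses (b) and the fact that the pairs near $(a_{-1},a_0)$ lie in $V_{-1}\times V_0$. Together with~(\ref{deg}), we obtain
\begin{equation}\label{cap}
a_{j-1}a_jE_{j-1}\lesssim(E_{j-2}+E_{j-1}+X_{j-1})(E_{j-1}+E_j+X_j).
\end{equation}
By~(\ref{balance}), the geometric path satisfies the corresponding equality
\begin{equation}\label{capeq}
a_{j-1}a_je_{j-1}=(e_{j-2}+e_{j-1})(e_{j-1}+e_j).
\end{equation}
Write $E_j=e_j(1+\xi_j)$ and $X_j=e_j\chi_j$, so that $\xi_{-2}=\xi_{-1}=0$. Put $\zeta=|\xi_{j-2}|+|\xi_{j-1}|+\chi_{j-1}+\chi_j$. In~(\ref{cap}) we have $E_{j-1}\geq e_{j-1}(1-\zeta)$. The two factors on the right are nonnegative, and are at most
\[(e_{j-2}+e_{j-1})(1+\zeta)\qquad\mbox{and}\qquad(e_{j-1}+e_j)(1+\zeta)+e_j\xi_j.\]
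Divide by~(\ref{capeq}), which is at least $\delta^{O(1)}$, and use $e_{j-1}/e_j=\theta^{-2}$. This gives
\[1-2\zeta\leq\frac{1-\zeta}{1+\zeta}\lesssim1+\zeta+\frac{\xi_j}{1+\theta^{-2}}.\]
Hence, with $\xi_j^-=\max(0,-\xi_j)$,
\begin{equation}\label{prop}
\xi_j^-\lesssim L\big(|\xi_{j-2}|+|\xi_{j-1}|+\chi_{j-1}+\chi_j\big)\qquad(0\leq j<n).
\end{equation}
In words, edges can be saved at step $j$ only by deviating at an earlier step or by using stray pairs. We next define a cost under which neither is profitable.

\subsection{The cost of a graph}
List the slopes $b/a$ of the $2q$ lines and of the $6q$ special points. Let
\[U_c(a,b)=\prod_\sigma\Big(\frac{b-\sigma a}{\theta_c-\sigma}\Big)^2,\]
where $\sigma$ runs through this list with the entry $\theta_c$ omitted. Each denominator has absolute value at least $\delta/(r+4)$. Put
\[H(a,b)=R(a)\sum_cU_c(a,b)\,a^K\prod_{i<c}\frac a{\delta^{3i+2}},\qquad
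f_c(a)=R(a)\,a^{K+16q-2}\prod_{i<c}\frac a{\delta^{3i+2}},\]
where $i$ ranges over positive integers. Then $H\geq0$ on $[0,1]^2$, and $\pi(H)\approx\Lambda(H)$ by~(\ref{test}). Moreover, $H$ vanishes at all special points, and $\bar H(a,\theta_ca)=f_c(a)$. Writing $F_c(z)=\sum_{j\geq0}z^2e_jf_c(za_j)$, we therefore have
\begin{equation}\label{budget}
\pi(H)\approx\sum_c\big(F_c(1)-F_c(\varepsilon_c)\big).
\end{equation}

We now bound $\pi(H)$ from below. For $0<a\leq a'\leq\delta$,
\begin{equation}\label{growth}
f_c(a')\geq\tfrac12(a'/a)^Kf_c(a).
\end{equation}
So the numbers $p_j=e_jf_c(a_j)$, for $j\geq0$, satisfy $p_{j+1}\leq p_j/(8L)$.

We claim that at the position of a stray pair with first vertex in $V_j$,
\begin{equation}\label{stray}
\bar H\gtrsim8L\,f_c(a_{\max(j,0)}).
\end{equation}
Let the pair be near a line of path $c'$. Then $\bar H\approx f_{c'}(a')$ at its position, where $a'$ is $a_j$ or $a_j/\theta_{c'}$. There are two cases.
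\begin{itemize}
\item If $c'=c$, then either $j=-1$, or $j=0$ and $a'=a_0/\theta$. So $a'\geq2a_0$, and (\ref{stray}) follows from (\ref{growth}) and $2^K\geq16L$.
\item If $c'\neq c$, then $f_{c'}(a')/f_c(a')$ is a nonempty product, either of factors $a'/\delta^{3i+2}$ with $i\geq c$, or of factors $\delta^{3i+2}/a'$ with $i<c$. Since $a_j\in J_c$, each factor is at least a positive constant times $1/\delta$. Again (\ref{stray}) follows from~(\ref{growth}).
\end{itemize}

For $0\leq j<n$, a pair in $V_j\times V_{j+1}$ has position negligibly close to $(a_j,a_{j+1})$, so it is near no line other than $b=\theta_ca$. Hence neither this pair nor its reverse is stray, and $\bar H\approx f_c(a_j)$ at both. Since $\pi(H)=\frac12\pi(\bar H)$ and $e_{-1}\geq e_0$, we obtain
\begin{equation}\label{lower}
\pi(H)\gtrsim\sum_c\Big(\sum_{0\leq j<n_c}p_j(1+\xi_j)+4LS_c\Big),\qquad
S_c=p_0\chi_{-1}+\sum_{0\leq j<n_c}p_j\chi_j.
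\end{equation}
Multiply (\ref{prop}) by $p_j$ and sum over $0\leq j<n_c$. Using $p_{j+1}\leq p_j/(8L)$, we get
\[\sum_jp_j\xi_j^-\lesssim\tfrac14\sum_jp_j|\xi_j|+2LS_c.\]
Therefore $\sum_jp_j\xi_j=\sum_jp_j|\xi_j|-2\sum_jp_j\xi_j^-\gtrsim-4LS_c$, and (\ref{lower}) becomes
\[\pi(H)\gtrsim\sum_c\sum_{0\leq j<n_c}p_j=\sum_c\big(F_c(1)-F_c(\theta_c^{n_c})\big).\]
Comparison with~(\ref{budget}) yields
\begin{equation}\label{final}
\sum_c\big(F_c(\varepsilon_c)-F_c(\theta_c^{n_c})\big)\lesssim0.
\end{equation}

The function $f_c$ is increasing on $[0,\delta]$, because $R'/R$ is bounded there. So on $[\theta_c\delta,1]$ we have $F_c'(z)\geq2ze_0f_c(za_0)\geq\delta^{O(1)}$, and also $F_c'(z)\leq\delta^{-O(1)}$ by~(\ref{closed}). By (\ref{defn}) and the upper bound on $F_c'$, every summand in~(\ref{final}) is $\gtrsim0$. Hence every summand is negligible. By the lower bound on $F_c'$, it follows that $\varepsilon_c\approx\theta_c^{n_c}$ for all $c$. Thus eventually $|\varepsilon_c-\theta_c^{n_c}|\leq\delta^3$ for all $c$, which contradicts the choice of the sequence. \epf

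\end{document}
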